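# A SHORT PROOF OF LOCAL QUADRATIC CONVERGENCE OF THREE METHODS FOR INVERSE EIGENVALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of the convergence theorem of Friedland, Nocedal and Overton for the symmetric inverse eigenvalue problem. It covers their Newton, inverse iteration and Cayley transform methods, in both original and modified form, with eigenvalues of any multiplicity. As in their work, the iteration starts near a solution and the linear systems for the parameters satisfy a nonsingularity assumption. The proof follows a single quantity, the residual of the current vectors in the eigenvalue equation at the solution. When all eigenvalues are prescribed, it also shows that the parameters of the Cayley transform method converge quadratically in the quotient sense.

## §1. INTRODUCTION

Real symmetric $n\times n$ matrices $A_0,\dots,A_n$ determine a family

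$$A(c)=A_0+\sum_{k=1}^n c_kA_k,\qquad c\in\mathbf R^n, \tag{1.1}$$

whose eigenvalues we list as $\lambda_1(c)\le\dots\le\lambda_n(c)$. Our subject is the following problem.

PROBLEM. *For $m\le n$ and prescribed numbers $\lambda_1^*\le\dots\le\lambda_m^*$, determine $c$ so that the $m$ smallest eigenvalues of $A(c)$ are these numbers.*

Friedland, Nocedal and Overton (1985), cited below as FNO, analyze three iterations for this problem. Each computes new parameters from a set of approximate eigenvectors and then renews the vectors. Method I does so by solving an eigenproblem, Method II by inverse iteration, and Method III by a Cayley transform. Their main result, Theorems 3.1–3.6 and Corollary 3.2 in §3.3 of their report, is that under a nonsingularity assumption all three converge locally and quadratically, even when prescribed eigenvalues coincide. The assertion concerns the parameters for Methods I and II, and the eigenvectors for Method III.

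At a multiple eigenvalue there is no distinguished eigenbasis with which to compare the iterates. FNO construct a nearby basis at every step and estimate the rotation leading to it. We avoid this comparison by measuring the vectors $Q$ through their residual $A(c^*)Q-Q\Lambda^*$ at a solution $c^*$. The parameter error is of second order in this residual, and each of the three updates has a direct residual estimate.

The iterations are defined in §2. The whole proof is in §3, and the only perturbation theorem it quotes is Weyl's inequality.

### §1.1 Earlier Work.

Nocedal and Overton (1983) treated Method I at multiple eigenvalues by means of Rellich's theorem. The analysis in FNO uses instead Lipschitz continuity of eigenprojections, perturbed Cholesky factors and the logarithm of an orthogonal matrix. Sun and Sun (2002) derived the convergence of Newton's method from the strong semismoothness of eigenvalues. None of these tools is needed here.

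Chan, Xu and Zhou (1999) pointed out that the original proof for Method II is incorrect, and supplied a correct argument for distinct eigenvalues. Multiple eigenvalues were taken up by Shen, Li and Yao (2016) for Newton-like methods, and by Shen, Li and Jin (2015, 2016) for variants of Method III. Aishima (2016, 2017) proved quadratic convergence of a related algorithm based on matrix equations. We cite these later papers for their results; our detailed comparison of proofs is with FNO. The largest saving is for Method II, where one projection replaces the computation (3.35)–(3.57) of FNO.

FNO remark, without giving the argument, that the parameters of Method III also converge quadratically. Chan, Bai and Morini (2003) cautioned that this may fail in the quotient sense and proved it in the root sense. Corollary 3.1 establishes the quotient rate near a solution, under the nonsingularity assumption, when $m=n$. We have not seen this proved before.

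Several ingredients are borrowed. The alternation between a parameter estimate and a vector estimate comes from FNO, as does the linearization behind Method III. Inequality (1.2) below is the simplest case of the $\sin\theta$ bound of Davis and Kahan (1970). Inequality (3.1) is a form of the second-order accuracy of Rayleigh quotients; see Parlett (1980). The expansion in Corollary 3.1 is familiar from the proof of the theorem of Hoffman and Wielandt (1953).

### §1.2 Notation and Definitions.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. A solution $c^*$ is assumed to exist and is fixed throughout. Put $A^*=A(c^*)$, set $\lambda_i^*=\lambda_i(c^*)$ also for $i>m$, and let $\Lambda^*=\operatorname{diag}(\lambda_1^*,\dots,\lambda_n^*)$. With $L=(\sum_{k\ge1}\|A_k\|^2)^{1/2}$ we have $\|A(c)-A^*\|\le L\|c-c^*\|$.

Choose $\delta>0$ such that unequal eigenvalues of $A^*$ differ by at least $\delta$. Let $\Pi_i$ be the orthogonal projector onto the null space of $A^*-\lambda_i^*I$. Diagonalizing $A^*$ shows that

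$$\delta\,\|(I-\Pi_i)x\|\le\|(A^*-\lambda_i^*I)x\|\qquad\text{for all }x. \tag{1.2}$$

A *frame* is a matrix $Q=[q_1,\dots,q_p]$, $m\le p\le n$, with unit columns such that $q_i^Tq_j=0$ whenever $i\ne j$ and $\lambda_i^*=\lambda_j^*$. Its *residuals* and *residual norm* are

$$r_i=(A^*-\lambda_i^*I)q_i,\qquad \rho(Q)=\Big(\sum_{i=1}^p\|r_i\|^2\Big)^{1/2}.$$

Weyl's inequality states that $|\lambda_i(B)-\lambda_i(B')|\le\|B-B'\|$ for symmetric matrices with increasingly ordered eigenvalues; see Horn and Johnson (1985, §4.3).

## §2. THE METHODS

Each method starts from a point $c^0$ and a frame $Q^{(0)}$ of orthonormal eigenvectors of $A(c^0)$, taken in order of increasing eigenvalue. The frames have $m$ columns in Methods I and II, and $n$ columns in Method III. We omit stopping tests and abbreviate

$$Q=Q^{(\nu)},\qquad \bar Q=Q^{(\nu+1)},\qquad \bar c=c^{\nu+1},\qquad \Delta=A(\bar c)-A^*,\qquad \rho_\nu=\rho(Q^{(\nu)}).$$

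In all three methods $\bar c$ solves the $n$ linear equations

$$q_i^T\big(A(\bar c)-\lambda_i^*I\big)q_j=0,\qquad (i,j)\in S. \tag{2.1}$$

There are two choices of the index set.

* *Original methods.* Here $m=n$ and $S=\{(i,i):1\le i\le n\}$.
* *Modified methods.* Here $S=\{(i,j):i\le j\le m,\ \lambda_i^*=\lambda_j^*\}$, and the data are such that $|S|=n$. In the case written out by FNO, one prescribed eigenvalue has multiplicity $t$, the others are distinct, and $m=n-t(t-1)/2$.

The coefficient matrix $K(Q)$ of (2.1) has the entry $q_i^TA_kq_j$ in row $(i,j)$ and column $k$. FNO call it $J$ in the first case and $K$ in the second. It remains to describe $\bar Q$.

**Method I.** The columns of $\bar Q$ are any orthonormal eigenvectors of $A(\bar c)$ for $\lambda_1(\bar c),\dots,\lambda_m(\bar c)$.

**Method II.** For each prescribed value $\lambda$, let $Q_\lambda$ consist of the columns $q_i$ with $\lambda_i^*=\lambda$. Solve $(A(\bar c)-\lambda I)\Gamma=Q_\lambda$ and orthonormalize the columns of $\Gamma$ to obtain $\bar Q_\lambda$. We shall use only that $\bar Q_\lambda$ has orthonormal columns and

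$$(A(\bar c)-\lambda I)\,\operatorname{range}\bar Q_\lambda\subseteq\operatorname{range}Q_\lambda. \tag{2.2}$$

Such a $\bar Q_\lambda$ exists even if $A(\bar c)-\lambda I$ is singular, since the preimage of a subspace under a square matrix has at least the dimension of that subspace. Any such choice is allowed.

**Method III.** Let $B=Q^TA(\bar c)Q$. Put $\mu_i=\lambda_i^*$ for $i\le m$ and $\mu_i=b_{ii}$ for $i>m$. Given a tolerance $\tau$, form the skew-symmetric matrix $Y$ and the orthogonal matrix $\bar Q$ by

$$y_{ij}=\begin{cases}b_{ij}/(\mu_j-\mu_i)&\text{if }|\mu_j-\mu_i|>\tau,\\0&\text{otherwise,}\end{cases}\qquad \bar Q=Q(I+\tfrac12Y)(I-\tfrac12Y)^{-1}. \tag{2.3}$$

The tolerance, called *Neglig* in FNO, must distinguish equal eigenvalues of $A^*$ from unequal ones. We therefore require

$$0\le\tau<\delta,\qquad\text{with }\tau>0\text{ if some }\lambda_i^*,\ i>m,\text{ is a multiple eigenvalue of }A^*. \tag{2.4}$$

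The original method has $\tau=0$.

## §3. CONVERGENCE ANALYSIS

We treat the original and modified methods together, at first under the following hypothesis.

ASSUMPTION 3.1. *Every matrix $K(Q^{(\nu)})$ formed by the method is nonsingular, and $\|K(Q^{(\nu)})^{-1}\|\le\kappa$.*

For the original methods FNO assume that these norms have a finite upper limit. When every step is defined, that is equivalent to the existence of $\kappa$. The radius of convergence depends on this bound, in their argument as in ours. For the modified methods they assume nonsingularity only at the solution, and we pass to that hypothesis in Theorem 3.4.

Constants denoted by $C$ or implied by $O(\cdot)$ depend only on the $A_k$, $c^*$, $\delta$, $\kappa$ and $\tau$.

LEMMA 3.1. *Let $Q$ be a frame. Then*

$$|r_i^Tq_j|\le\|r_i\|\,\|r_j\|/\delta\qquad\text{whenever }\lambda_i^*=\lambda_j^*. \tag{3.1}$$

*If also $\|K(Q)^{-1}\|\le\kappa$, the solution of (2.1) satisfies*

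$$\|\bar c-c^*\|\le(\kappa/\delta)\,\rho(Q)^2. \tag{3.2}$$

PROOF: Since $\Pi_j=\Pi_i$ and $\Pi_ir_i=0$, we have $r_i^Tq_j=r_i^T(I-\Pi_j)q_j$. Thus (3.1) follows from (1.2). By (2.1), component $(i,j)$ of $K(Q)(\bar c-c^*)$ is $q_i^T\Delta q_j=-r_i^Tq_j$. Squaring (3.1) and summing over $S$ gives $\|K(Q)(\bar c-c^*)\|\le\rho(Q)^2/\delta$. ∎

What is left is to bound the residual produced by each method. Put $\gamma=n\kappa L^2/\delta$.

THEOREM 3.1. *Under Assumption 3.1, if $\|c^0-c^*\|\le1/(8\gamma)$, the iterates of Method I converge to $c^*$ and*

$$\|c^{\nu+1}-c^*\|\le4\gamma\,\|c^\nu-c^*\|^2.$$

PROOF: If $q_i$ is a unit eigenvector of $A(c)$ for $\lambda_i(c)$, then

$$r_i=(A^*-A(c))q_i+(\lambda_i(c)-\lambda_i^*)q_i .$$

By Weyl's inequality, every frame of such eigenvectors satisfies

$$\rho(Q)\le2\sqrt n\,L\,\|c-c^*\|. \tag{3.3}$$

Inserting this in (3.2) gives the stated bound, so the error is at least halved at every step. ∎

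Inequality (3.3) also applies to the initial frame of Methods II and III.

THEOREM 3.2. *Under Assumption 3.1, if $\|c^0-c^*\|\le\epsilon=\min\{1/(18\gamma),\ \delta/(6\sqrt n\,L)\}$, the iterates of Method II converge to $c^*$ and*

$$\|c^{\nu+1}-c^*\|\le9\gamma\,\|c^\nu-c^*\|^2.$$

PROOF: We show by induction that

$$\|c^\nu-c^*\|\le\epsilon,\qquad \rho_\nu\le3\sqrt n\,L\,\|c^\nu-c^*\|. \tag{3.4}$$

For $\nu=0$ this follows from (3.3). If (3.4) holds at step $\nu$, then (3.2) gives the stated bound, so the error is at least halved. Moreover $\rho_\nu\le\delta/2$.

Let $x$ be column $i$ of $\bar Q$, let $\lambda=\lambda_i^*$, and put

$$y=(A(\bar c)-\lambda I)x=(A^*-\lambda I)x+\Delta x. \tag{3.5}$$

Applying $\Pi_i$ gives $\Pi_iy=\Pi_i\Delta x$, so $\|\Pi_iy\|\le\|\Delta\|$. On the other hand, (2.2) shows that $y=Q_\lambda z$ with $\|z\|=\|y\|$. Hence, by (1.2),

$$\|(I-\Pi_i)y\|\le\delta^{-1}\|(A^*-\lambda I)Q_\lambda z\|\le\delta^{-1}\rho_\nu\|y\|\le\tfrac12\|y\|.$$

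Together these estimates give $\|y\|\le2\|\Delta\|$. Now (3.5) yields $\|(A^*-\lambda I)x\|\le3\|\Delta\|$. Summing squares over the columns of $\bar Q$ proves (3.4) at step $\nu+1$. ∎

For Method III, FNO state their result in terms of an error matrix $E^{(\nu)}$. Its $i$th column is $(I-\Pi_i)q_i^\nu$ if $\lambda_i^*$ is a multiple eigenvalue of $A^*$. If $\lambda_i^*$ is simple, the column is $q_i^\nu-p_i$, where $p_i$ is a unit eigenvector with $p_i^Tq_i^0\ge0$. (The projected form may also be used for a simple eigenvalue, with no change below.) In either case $A^*-\lambda_i^*I$ maps this column to $r_i$, so

$$\rho_\nu\le2\|A^*\|\,\|E^{(\nu)}\|_F. \tag{3.6}$$

THEOREM 3.3. *Under Assumption 3.1 and (2.4), there are $\epsilon,C>0$ with the following property. If $\|E^{(0)}\|\le\epsilon$ or $\|c^0-c^*\|\le\epsilon$, then in Method III the matrices $Q^{(\nu)}$ converge to an orthogonal $Q^*$ with $A^*Q^*=Q^*\Lambda^*$, the matrices $E^{(\nu)}$ converge to zero, and*

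$$\|E^{(\nu+1)}\|\le C\|E^{(\nu)}\|^2,\qquad \|Q^{(\nu+1)}-Q^*\|\le C\|Q^{(\nu)}-Q^*\|^2,\qquad \|c^{\nu+1}-c^*\|\le C\|E^{(\nu)}\|^2 .$$

PROOF: Consider one step with $\rho=\rho(Q)$ small, and let $H=Q^TA^*Q-\Lambda^*$. Since $Q$ is orthogonal, $h_{ij}=r_i^Tq_j$ and $\|H\|_F=\rho$. Lemma 3.1 gives

$$B=\Lambda^*+H+O(\rho^2),\qquad h_{ij}=O(\rho^2)\ \text{ if }\lambda_i^*=\lambda_j^*.$$

In particular $\mu_i=\lambda_i^*+O(\rho^2)$ for all $i$.

Suppose $\lambda_i^*=\lambda_j^*$. Then $|\mu_j-\mu_i|\le\tau$: for $\tau>0$ because $\rho$ is small, and for $\tau=0$ because (2.4) forces $i=j$ or $i,j\le m$. Thus $y_{ij}=0$. If instead $\lambda_i^*\ne\lambda_j^*$, then $|\mu_j-\mu_i|>\max\{\tau,\delta/2\}$, and $y_{ij}=h_{ij}/(\lambda_j^*-\lambda_i^*)+O(\rho^2)$. The two cases together say that

$$Y=O(\rho),\qquad Y\Lambda^*-\Lambda^*Y=H+O(\rho^2).$$

By (2.3), $\bar Q=Q(I+Y)+O(\rho^2)$. Therefore

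$$\bar Q^TA^*\bar Q=(I-Y)(\Lambda^*+H)(I+Y)+O(\rho^2)=\Lambda^*+O(\rho^2).$$

We have shown that, whenever $\rho_\nu$ is small enough,

$$\rho_{\nu+1}=O(\rho_\nu^2),\qquad Q^{(\nu+1)}-Q^{(\nu)}=O(\rho_\nu). \tag{3.7}$$

By (3.6) or (3.3), $\rho_0=O(\epsilon)$. For small $\epsilon$, induction gives (3.7) and $\rho_{\nu+1}\le\rho_\nu/2$ for all $\nu$. Summing a geometric series, we find that $Q^{(\nu)}$ has an orthogonal limit $Q^*$, with $\rho(Q^*)=0$ and $Q^{(\nu)}-Q^*=O(\rho_\nu)$.

If $\lambda_i^*$ is simple, then $q_i^*=\pm p_i$. The sign is positive, since $q_i^0-q_i^*=O(\epsilon)$ whereas $\|q_i^0+p_i\|\ge\sqrt2$. Each column of $E^{(\nu)}$ is thus either $q_i^\nu-q_i^*$ or an orthogonal projection of it, and

$$\|E^{(\nu)}\|_F\le\|Q^{(\nu)}-Q^*\|_F=O(\rho_\nu).$$

In view of (3.6), the quantities $\rho_\nu$, $\|E^{(\nu)}\|$ and $\|Q^{(\nu)}-Q^*\|$ agree up to constant factors. The three bounds now follow from (3.7) and (3.2). ∎

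The last bound of the theorem gives quadratic convergence of the parameters in the root sense. When $m=n$, inequality (3.2) can be reversed up to a constant, and this gives the quotient rate.

COROLLARY 3.1. *If $m=n$ in Theorem 3.3, then also $\|c^{\nu+1}-c^*\|\le C\|c^\nu-c^*\|^2$ for all $\nu\ge0$.*

PROOF: Since $Q$ is orthogonal, $A^*Q$ and $Q\Lambda^*$ both have squared Frobenius norm $\sum_i(\lambda_i^*)^2$. Expanding $\rho_\nu^2=\|A^*Q-Q\Lambda^*\|_F^2$ and using the diagonal equations of (2.1), we get

$$\rho_\nu^2=2\sum_{i=1}^n\lambda_i^*\big(\lambda_i^*-q_i^TA^*q_i\big)=2\sum_{i=1}^n\lambda_i^*\,q_i^T\Delta q_i=O(\|c^{\nu+1}-c^*\|).$$

With (3.7) this gives $\rho_\nu=O(\|c^\nu-c^*\|)$ for $\nu\ge1$. For $\nu=0$ the same bound is (3.3). Now apply (3.2). ∎

For $m<n$ we do not assert the quotient rate for the parameters of Method III. Neither does Theorem 3.6 of FNO, which concerns $E^{(\nu)}$.

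Finally we turn to the hypothesis that FNO use for the modified methods. For distinct eigenvalues and $m=n$, it is the usual nonsingularity of the Jacobian at $c^*$.

ASSUMPTION 3.2. *The matrix $K(P)$ is nonsingular for every matrix $P$ of orthonormal eigenvectors of $A^*$ belonging to $\lambda_1^*,\dots,\lambda_m^*$.*

THEOREM 3.4. *Theorems 3.1–3.3 and Corollary 3.1 hold with Assumption 3.2 in place of Assumption 3.1, for a suitable $\kappa$ and a possibly smaller starting radius. In particular, all the systems (2.1) are then nonsingular.*

PROOF: The frames with $m$ columns form a compact set, on which $\rho$ and the least singular value of $K$ are continuous. A frame with $\rho=0$ consists of eigenvectors of $A^*$. They are orthonormal, because eigenvectors for different eigenvalues are automatically orthogonal. The least singular value is therefore positive wherever $\rho$ vanishes. By compactness there are $\eta,\kappa>0$ such that

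$$\rho(Q)\le\eta\quad\Longrightarrow\quad\|K(Q)^{-1}\|\le\kappa .$$

The same implication holds for frames with $n$ columns, since dropping the last $n-m$ columns leaves $K$ unchanged and does not increase $\rho$.

In each induction above, $\rho_\nu$ is bounded by a constant times the starting radius before $K(Q^{(\nu)})$ is used. If the radius is small enough, this bound is at most $\eta$. The induction then supplies the inequality of Assumption 3.1 at every step. ∎

Theorems 3.1–3.3, applied to the original methods, give Theorems 3.1–3.3 and Corollary 3.2 of §3.3 in FNO. Theorem 3.4, applied to the modified methods, gives their Theorems 3.4–3.6, including the case in which an unprescribed eigenvalue is multiple.
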